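# Optimization with Unknown Convex Constraints: The Price of Feasibility for Log-Concave Data

Claude

*Autonomous unpublished manuscript*

## Abstract

When constraints are known only through feasible examples, one would like to optimize beyond the examples and still return a feasible point. We study this problem for an unknown convex feasible set in $\mathbb R^d$, log-concave examples, and an arbitrary known bounded objective. A reliably feasible procedure must have a *safe* output distribution, one that gives high probability to every closed convex set holding a $1-\eta$ fraction of the data distribution. Up to small errors, the safe distributions are the conditional expectations of reweighted data.

We give a procedure that uses $\exp(\operatorname{polylog}(d/\varepsilon\eta)/\varepsilon)$ examples and is exactly feasible with prescribed probability. For all objectives at once, it matches every safe distribution contracted by $1-\varepsilon$ toward the data mean. The exponent is optimal up to logarithmic factors: for $C/d\le\varepsilon\le c$ and $\eta=d^{-3}$, one fixed objective requires $\exp(c/\varepsilon)$ examples. The proof rests on a high-probability version of Caffarelli's contraction theorem. The guarantee is statistical, and the procedure is not computationally efficient.

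## 1 Introduction

In many design problems the constraints cannot be written down, although feasible designs are plentiful. Kong et al. (2025) proposed to learn the distribution $p$ of these designs with a diffusion model, and then to minimize an objective $h$ by sampling from the product of experts $\pi_\beta\propto p\,e^{-\beta h}$.

Their analysis starts from the exact score of $p$, which already determines the feasible set. It therefore leaves two questions open. How far can an optimizer move from the examples without becoming infeasible? How many examples does it need?

Earlier results are discouraging even for convex sets. Learning a convex body up to a small symmetric difference takes $2^{\Omega(\sqrt d)}$ uniform examples (Goyal and Rademacher, 2009). Staying in the convex hull of the examples guarantees feasibility, but can require exponentially many examples when the objective is nonconvex (Section 5).

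We show that a relative margin $\varepsilon$ removes this curse of dimensionality. For convex feasible sets and log-concave data, our contributions are as follows. (1) We identify the distributions to which every reliably feasible procedure is confined. (2) We give a two-stage method that competes with all of them, for every bounded objective, using quasi-polynomially many examples at fixed $\varepsilon$. (3) We prove that the exponent $1/\varepsilon$ in its sample size is optimal up to logarithmic factors, for $C/d\le\varepsilon\le c$.

## 2 Background

Throughout, $d\ge2$, the letters $c,C$ denote positive absolute constants, $Z\sim\mathcal N(0,I_d)$, and $\|\cdot\|$ is the operator norm.

**Problem definition.** The feasible set $K\subset\mathbb R^d$ is closed, convex and unknown. We observe independent copies of $X\sim p$, where $p$ is an unknown log-concave density with $p(K)=1$. Uniform distributions on convex bodies and Gaussians restricted to $K$ are examples. There is no feasibility oracle. The objective $h$ is known, bounded and measurable. We write
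$$S_\varepsilon x=\mathbb EX+(1-\varepsilon)(x-\mathbb EX)$$
for the contraction toward the data mean.

**Safe distributions.** A distribution $q$ is *$(\eta,\delta)$-safe for $p$* if
$$q(L)\ge1-\delta\quad\text{for every closed convex }L\text{ with }p(L)\ge1-\eta .$$
Call a procedure *$\delta$-reliable* if, for every log-concave data density, its output lies in the support of that density with probability at least $1-\delta$.

**Proposition 1.** *Under $p$, the output distribution of a $\delta$-reliable procedure using $n$ examples is $(\eta,\delta+n\eta)$-safe for every $\eta\in(0,1)$.*

*Proof.* If $p(L)\ge1-\eta$, then $p$ conditioned on $L$ is log-concave and supported in $L$. Samples of size $n$ from the two densities are within total variation $n\eta$. ∎

This leads to the benchmark
$$\mathrm{OPT}^{\varepsilon}_{\eta,\delta}(h)=\inf\big\{\mathbb E_{x\sim q}\,h(S_\varepsilon x):\ q\text{ is }(\eta,\delta)\text{-safe for }p\big\}.$$
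The competitor $q$ may depend on $p$ and $h$ in any way.

**Product of experts and averaging.** If $0\le h\le1$, then $\pi_\beta\le e^\beta p$, so the exact product of experts is $(\eta,e^\beta\eta)$-safe. Convexity allows a second operation besides reweighting. Let $\mathcal R_M$ consist of the laws of all conditional expectations $\mathbb E[X'\mid\mathcal F]$, where $X'$ has density at most $Mp$. These two operations essentially exhaust the possibilities.

**Proposition 2.** *Let $\varepsilon,\eta,\delta\in(0,1/2]$ and $M\ge1$.*

1. *Every $(\eta,\delta)$-safe distribution is within total variation $\delta$ of a member of $\mathcal R_{4/\eta}$.*
2. *The image under $S_\varepsilon$ of any member of $\mathcal R_M$ is $(\eta,\,CM\sqrt{d\eta}/\varepsilon)$-safe.*

The proof is in Appendix B.

**Convex order.** Let $\Phi$ be the set of convex $1$-Lipschitz functions on $\mathbb R^d$. Write $U\preceq_\xi U'$ if $\mathbb E\phi(U)\le\mathbb E\phi(U')+\xi$ for all $\phi\in\Phi$. The case $\xi=0$ is the usual convex order (Strassen, 1965). Errors add along chains, and the relation is preserved when both sides are multiplied by a number in $[0,1]$. Between matrices, $\preceq$ is the semidefinite order.

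**Transport and diffusion.** Call $p=e^{-V}$ *regular* if $V$ is smooth and $\nabla^2V$ lies between two positive multiples of $I$. The optimal transport map $F=\nabla\psi$ with $F(Z)\sim p$ is then a smooth diffeomorphism, and $H=\nabla^2\psi$ also lies between two positive multiples of $I$ (Brenier, 1991; Caffarelli, 1992, 2000). Our estimates do not depend on these multiples.

Let $P_sf(z)=\mathbb Ef(e^{-s}z+\sqrt{1-e^{-2s}}Z)$. The map $P_sF$ is a latent-space denoiser. It returns the conditional mean of a design given its latent code after variance-preserving diffusion for time $s$.

## 3 Proposed Method

The method has two stages. The first learns a generator from the examples and does not use the objective. The second optimizes over the distributions that are safe for this generator.

### 3.1 Stage I: Learning a Feasible Generator

We whiten the data and consider a finite set of polynomial maps of Gaussian noise. We select one by comparing averages of convex test functions on the data and on the candidates. Appendix E gives the selection rule and proves the following theorem.

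**Theorem 1.** *Let $\varepsilon,\alpha\in(0,1/2]$ and $\ell=\log(d/\varepsilon\alpha)$. Given $N\ge\exp(C\ell^7/\varepsilon)$ examples from any log-concave density $p$ on a closed convex set $K$, Stage I returns the law $\hat p$ of a polynomial in $Z$ of degree at most $C\ell^6/\varepsilon$. With probability at least $1-\alpha$ over the examples:*

1. *(Feasibility.) $\hat p(K)\ge1-\alpha$.*
2. *(Coverage.) Every closed convex $L$ with $\hat p(L)\ge1-\alpha$ satisfies $\mathbb P(S_\varepsilon X\in L)\ge1-C\sqrt{d\alpha}/\varepsilon$.*

Feasibility alone could be obtained by memorizing the examples. Coverage adds that any convex constraint obeyed by the model is also obeyed by fresh, slightly contracted data.

### 3.2 Stage II: Optimization over Safe Distributions

Given $\varepsilon$ and $\eta$, run Stage I with $\alpha=c\varepsilon^2\eta^2/d$. Given $h$, a risk $\delta$ and a tolerance $\zeta>0$, choose $\hat q$ to minimize $\mathbb E_qh$, to within $\zeta$, among the distributions that are $(\alpha,\delta)$-safe for $\hat p$. Output a draw from $\hat q$.

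**Theorem 2.** *Let $p$ be a log-concave density on a closed convex set $K$, let $\varepsilon,\eta\in(0,1/2]$, and let*
$$N\ge\exp\big(C\log^7(d/\varepsilon\eta)/\varepsilon\big).$$
*With probability at least $1-\eta$ over the examples, simultaneously for all bounded measurable $h$, all $\delta\in[\eta,1/2]$ and all $\zeta>0$,*
$$\hat q(K)\ge1-\delta\qquad\text{and}\qquad\mathbb E_{\hat q}h\le\mathrm{OPT}^\varepsilon_{\eta,\delta}(h)+\zeta .$$

*Proof.* Work on the event of Theorem 1. Since $\hat p(K)\ge1-\alpha$, the safety of $\hat q$ gives $\hat q(K)\ge1-\delta$.

Let $q$ be $(\eta,\delta)$-safe for $p$, and let $L$ be closed and convex with $\hat p(L)\ge1-\alpha$. Coverage gives $p(S_\varepsilon^{-1}L)\ge1-\eta$, so $q(S_\varepsilon^{-1}L)\ge1-\delta$. The image of $q$ under $S_\varepsilon$ is therefore admissible in Stage II. ∎

In particular, take any $\delta$-reliable procedure using $n$ examples, with $\delta\le1/4$, and set $\eta=\delta/n$. By Proposition 1, our method at risk $2\delta$ does as well as the contracted output of that procedure, on every instance.

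### 3.3 Why the Exponent Is Linear in $1/\varepsilon$

The denoiser $P_sF$ takes values in the convex support of $p$, and it is close to a polynomial of degree about $1/s$. Smoothing can move a Lipschitz map by order $\sqrt s$, which suggests that degree $1/\varepsilon^2$ is needed. In convex order the loss is much smaller. If $H\preceq\Lambda I$ everywhere, identity (4) below gives
$$P_sF(Z)\ \preceq_0\ F(Z)\ \preceq_0\ P_sF(Z)+\Lambda s\,Z. \tag{1}$$
The loss is linear in $s$ because the Jacobian of $F$ is symmetric and positive.

Caffarelli's theorem bounds $H$ in terms of the strong log-concavity of $p$, and uniform distributions have none. The next result replaces it by the Poincaré constant. This is the least $C_P$ such that $\operatorname{Var}_pg\le C_P\,\mathbb E_p|\nabla g|^2$ for all smooth $g$.

**Theorem 3.** *Let $p$ be regular, with $\operatorname{Cov}(p)\preceq I$ and $C_P\le\tau^2$, where $\tau\ge1$. Then for every $t\ge0$,*
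$$\big(\mathbb E(\|H(Z)\|-1-t)_+^2\big)^{1/2}\le4\tau d\,e^{-t/\tau}.$$
*Moreover, $(\mathbb E\|H\|^2)^{1/2}\le4\tau\sqrt d$ and $\mathbb EH\succeq\operatorname{Cov}(p)/\tau$.*

The proof is in Appendix C. Klartag (2023) proved that $C_P\le C\log d$ for every log-concave law with covariance at most $I$. Thus $\|H\|$ is polylogarithmic outside a set of polynomially small measure.

## 4 Related Work

**Optimization with diffusion models.** Kharitenko et al. (2025) and Zhang et al. (2026) use denoisers as projections and prove stationarity guarantees. Moitra et al. (2026) study the cost of quadratic tilts given exact scores. These works assume an accurate model and analyze computation. We ask what the examples themselves allow. Hanneke et al. (2018) learn generators that avoid invalid outputs, but they query an invalidity oracle.

**Learning in high dimension.** Nonparametric rates for diffusion models deteriorate exponentially with the dimension at fixed smoothness (Oko et al., 2023). Gatmiry et al. (2024) obtain quasi-polynomial bounds for Gaussian mixtures. Polynomially many uniform points do not determine even the volume of a convex body (Eldan, 2011). Bizeul and Klartag (2025a) learn Lipschitz functions of a Gaussian to $L^2$ error $\varepsilon$ from $d^{O(1/\varepsilon^2)}$ labeled examples. None of these results yields exact feasibility for a general convex set.

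**Transport and Gaussian comparison.** The differential inequality in Appendix C is the one behind Caffarelli's theorem. Kolesnikov (2014) studied the associated Hessian metric and its curvature, and Klartag and Kolesnikov (2015) used it to bound the fluctuations of the eigenvalues of $H$. Our use of Bochner's identity is in the spirit of Klartag (2023). Mikulincer and Shenfeld (2024) prove contraction on average for a different map, defined on Wiener space.

Hargé (2004) combined Caffarelli's theorem with the Ornstein–Uhlenbeck semigroup to compare strongly log-concave laws with Gaussians. Inequality (1) is a short-time form of that idea. Lemma 2(ii) is a variant of the norm comparisons of Eldan and Lehec (2014) and Bizeul and Klartag (2025b). Our selection rule adapts minimum-distance estimation (Devroye and Lugosi, 2001), and our lower bound uses random cuts as in Nazarov (2003) and Eldan (2011).

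## 5 Lower Bound

We consider a task with an approximate integrality requirement. Let $\mathcal G=\sqrt{\varepsilon/d}\;\mathbb Z^d$ and
$$T=\{x:\ |x|\ge1-12\varepsilon,\ \operatorname{dist}(x,\mathcal G)\le\sqrt\varepsilon/10\},\qquad h=1-\mathbf 1_T .$$

**Theorem 4.** *Let $C/d\le\varepsilon\le c$. For every procedure using at most $e^{1/(200\varepsilon)}$ examples, there is a convex body $K$ in the unit ball such that, with $p$ uniform on $K$,*
$$\mathrm{OPT}^\varepsilon_{d^{-3},\,1/10}(h)=0\qquad\text{and}\qquad\mathbb P(\text{output}\in K\cap T)\le1/10 .$$

The proof is in Appendix F. By Theorem 2, on every instance with this benchmark value, $\exp(C\log^7d/\varepsilon)$ examples suffice to land in $K\cap T$ with probability $4/5$. The logarithm of the sample complexity therefore lies between $c/\varepsilon$ and $C\log^7d/\varepsilon$.

The task also shows the value of leaving the data. Let $K$ be the unit ball and fix a small $\varepsilon$. Our method reaches $T$ with quasi-polynomially many examples, whereas the convex hull of $e^{d/100}$ examples misses $T$ with high probability (Appendix F).

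## 6 Conclusion

For convex constraints and log-concave data, a reliable optimizer can reweight the data distribution and take conditional expectations, and essentially nothing more. One learned generator makes all such solutions available up to a margin $\varepsilon$. The logarithm of the required sample size is $1/\varepsilon$ up to logarithmic factors, for $C/d\le\varepsilon\le c$.

# Appendix

## A Limitations and Future Work

(i) *Computation.* Stage I is an exhaustive search, and Stage II is an optimization over distributions. We do not show that score matching attains our rate.

(ii) *Assumptions.* The upper bounds use both convexity of the constraints and log-concavity of the data.

(iii) *Logarithms.* We have not optimized their powers. The dimension-free Poincaré bound in the preprint of Balasubramanian and Kasiviswanathan (2026) would lower them, but we do not use it. We leave open whether polynomially many examples suffice for each fixed $\varepsilon$.

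## B Safe Distributions

We first pass between distance and membership.

**Lemma 1.** *There is an absolute constant $r\in(0,1]$ such that the following hold for every nonempty closed convex $L$.*

*(i) If $\mathbb E|U|^2\le d$ and $\mathbb P(U\notin L)\le\eta\le1/2$, then $\mathbb E\operatorname{dist}(U,L)\le3\sqrt{d\eta}$.*

*(ii) Suppose $U$ is centered and log-concave, $\operatorname{Cov}U\succeq I/16$, and $\mathbb E\operatorname{dist}(U,L)\le r$. Then $\theta x+y\in L$ whenever $\theta\in[0,1]$ and $\operatorname{dist}(x,L)+|y|\le(1-\theta)r$.*

*Proof.* (i) By Markov's inequality, $L$ meets the ball $B(0,2\sqrt d)$. Hence $\operatorname{dist}(U,L)\le(|U|+2\sqrt d)\mathbf 1_{U\notin L}$. Apply Cauchy–Schwarz.

(ii) If $B(0,r)\not\subset L$, then $L\subset\{x:e\cdot x\le r\}$ for some unit vector $e$. This gives $\mathbb E\operatorname{dist}(U,L)\ge\frac12\mathbb E|e\cdot U|-r$. The $L^1$ and $L^2$ norms of a log-concave variable are comparable, so the right side exceeds $r$ when $r$ is small. Therefore $B(0,r)\subset L$, and $\theta x+y\in\theta L+(1-\theta)B(0,r)\subset L$. ∎

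**Proof of Proposition 2.** *Part 1.* Let $q$ be safe. Consider the finite measures $\pi(dy,dx)$ whose marginals satisfy $\pi_1\le q$ and $\pi_2\le2p/\eta$, and for which $\int g(y)\cdot(x-y)\,d\pi=0$ for all continuous compactly supported vector fields $g$. This family is tight. It is weakly closed because $|x|$ is uniformly integrable. So some $\pi$ has maximal mass $m$.

Suppose $m<1-\delta$. By Markov's inequality there is a bounded set $A$ with $p(A)>1-\eta$ on which $d\pi_2/dp\le1/\eta$. Let $D$ be the interior of the convex hull of the support of $p|_A$. Boundaries of convex sets are null, so some compact convex $L\subset D$ has $p(L)\ge1-\eta$. Safety gives $(q-\pi_1)(L)>0$.

The mean map of the exponential family generated by $p|_A$ is a diffeomorphism from $\mathbb R^d$ onto $D$. Hence each $y\in L$ is the mean of a probability measure $p_y\le M_L\,p|_A$, depending continuously on $y$, with $M_L<\infty$. Adding a small multiple of $(q-\pi_1)|_L(dy)\,p_y(dx)$ to $\pi$ contradicts maximality.

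Thus $m\ge1-\delta\ge1/2$. The law $\pi_1/m$ lies in $\mathcal R_{4/\eta}$ and is within total variation $\delta$ of $q$.

*Part 2.* By affine invariance, assume $p$ is centered with covariance $I$. Let $Y$ have a law in $\mathcal R_M$, and let $p(L)\ge1-\eta$. Jensen's inequality and Lemma 1(i) give
$$\mathbb E\operatorname{dist}(Y,L)\le M\,\mathbb E\operatorname{dist}(X,L)\le3M\sqrt{d\eta}.$$
We may assume $3\sqrt{d\eta}\le r$, since otherwise the claim is vacuous. By Lemma 1(ii) with $U=X$, we have $(1-\varepsilon)Y\in L$ whenever $\operatorname{dist}(Y,L)\le\varepsilon r$. Markov's inequality finishes the proof. ∎

## C The Hessian of the Transport Map

**Proof of Theorem 3.** Expectations are under the Gaussian measure unless indicated. The Monge–Ampère equation is
$$\log\det H(z)=V(F(z))-|z|^2/2+\text{const}. \tag{2}$$
Define
$$\mathcal Lf=\operatorname{div}(H^{-1}\nabla f)-z\cdot H^{-1}\nabla f=\operatorname{tr}(H^{-1}\nabla^2f)-\nabla V(F)\cdot\nabla f .$$
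The second form follows by differentiating (2) once. The operator $\mathcal L$ is symmetric, with Dirichlet form $\mathbb E[\nabla f\cdot H^{-1}\nabla f]$.

The metric $H$ is smooth and complete, so $\mathcal L$ is essentially self-adjoint on $C_c^\infty$ (Bakry et al., 2014, Section 3.2). Its coefficients grow at most linearly, so its diffusion does not explode. Let $Q_t=e^{t\mathcal L}$.

*Spectral gap.* Write $f\in C_c^\infty$ as $g\circ F$, and put $v=H^{-1}\nabla f=(\nabla g)\circ F$. Gaussian integration by parts gives
$$\mathbb E(\mathcal Lf)^2=\mathbb E(\operatorname{div}v-Z\cdot v)^2=\mathbb E|v|^2+\mathbb E\operatorname{tr}\big((Dv)^2\big).$$
The matrix $Dv=(\nabla^2g\circ F)H$ is similar to a symmetric matrix, so the last term is nonnegative. Therefore
$$\mathbb E(\mathcal Lf)^2\ge\mathbb E_p|\nabla g|^2\ge\tau^{-2}\operatorname{Var}f .$$
This extends to the domain of $\mathcal L$. By the spectral theorem, $-\mathcal L$ has spectral gap at least $1/\tau$.

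*Mean of $H$.* Fix a unit vector $e$. Applying the gap to the Lipschitz function $e\cdot F$, whose gradient is $He$, gives $\operatorname{Var}(e\cdot X)\le\tau\,\mathbb E[e\cdot He]$. Integration by parts gives $\mathbb E[e\cdot He]=\operatorname{Cov}(e\cdot F(Z),e\cdot Z)\le1$. Thus $\operatorname{Cov}(p)/\tau\preceq\mathbb EH\preceq I$.

*Tail of $H$.* Differentiating (2) twice in the direction $e$ yields
$$\mathcal L(e\cdot He)=\operatorname{tr}\big((H^{-1}\partial_eH)^2\big)+He\cdot\nabla^2V(F)He-1\ \ge-1 .$$
The function $e\cdot He$ is smooth and bounded. Itô's formula with localization therefore gives $H\preceq Q_tH+tI$. Consequently
$$(\|H\|-1-t)_+\le\|Q_tH-\mathbb EH\|_{\mathrm{HS}}.$$
Put $m=(\mathbb E\|H\|^2)^{1/2}<\infty$. Applying the gap to each entry of $H$ gives
$$\big(\mathbb E(\|H\|-1-t)_+^2\big)^{1/2}\le\sqrt d\,m\,e^{-t/\tau}. \tag{3}$$
At $t=\tau\log(2\sqrt d)$ this implies $m\le1+t+m/2$, so $m\le4\tau\sqrt d$. Substitute this bound into (3). ∎

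## D Polynomial Generators

In this section $\xi\in(0,1/2]$, $\ell=\log(d/\xi)$, and $\tau=C\sqrt{\log d}$ is given by Klartag's bound.

We use the following matrix concentration inequality (Huang and Tropp, 2021). If a smooth symmetric $d\times d$ matrix function $f$ satisfies $\sum_i(\partial_if)^2\preceq vI$ everywhere, then
$$\mathbb P(\|f(Z)-\mathbb Ef\|>x)\le2d\,e^{-cx^2/v}.$$

**Lemma 2.** *There are numbers $\rho\le1\le\Lambda$, depending only on $d$ and $\xi$, with $\Lambda/\rho\le C\ell^5$ and the following property. If $X=F(Z)$ has a regular centered law with $I/4\preceq\operatorname{Cov}X\preceq I$, then*

*(i) $X\preceq_{3\xi}P_sF(Z)+\Lambda sZ$ for all $s\in[0,1]$;*

*(ii) $\rho Z\preceq_{3\xi}X$.*

*Proof.* Take a Moreau envelope and mollify. This shows that each member of $\Phi$ is uniformly within $\xi$ of a smooth $\phi\in\Phi$ with $0\preceq\nabla^2\phi\preceq I/\xi$. It suffices to prove both inequalities with error $\xi$ for such $\phi$.

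Let $u$ be continuous and piecewise $C^1$, with $u(0)=0$. Set
$$F_t(z)=P_tF(z)+u(t)z,\qquad B_t=D(P_tF)=e^{-t}P_tH\succeq0 .$$
Since $\partial_tP_tF=(\Delta-z\cdot\nabla)P_tF$, Gaussian integration by parts gives, for almost every $t>0$,
$$\frac d{dt}\mathbb E\phi(F_t)=\mathbb E\operatorname{tr}\Big[\nabla^2\phi(F_t)\,(B_t+uI)\,(u'I-B_t)\Big]. \tag{4}$$
The last two factors commute. Their product is symmetric, with eigenvalues $(b+u)(u'-b)$ as $b$ ranges over the eigenvalues of $B_t$.

By Theorem 3 we can choose $\Lambda=C\tau\ell$ so that
$$\omega:=\big(\mathbb E(\|H\|-\Lambda)_+^2\big)^{1/2}\le\frac{\xi^2}{8\tau d^{3/2}} .$$

(i) Take $u(t)=\Lambda t$. For $t\le1$ we have $(b+u)(u'-b)\ge-2b(b-\Lambda)_+$. Also $\|B_t\|\le P_t\|H\|$. By Jensen's inequality and Cauchy–Schwarz, the derivative (4) is at least
$$-\frac{2d}{\xi}\cdot4\tau\sqrt d\cdot\omega\ \ge-\xi .$$
Integrate over $[0,s]$.

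(ii) Let $a=1/(16\tau)$, and let $\bar H\preceq H$ be obtained by capping the eigenvalues of $H$ at $\Lambda$. Theorem 3 gives
$$\mathbb E\bar H\succeq\Big(\frac1{4\tau}-\omega\Big)I\succeq2aI .$$
Next,
$$\partial_iP_t\bar H(z)=\frac{e^{-t}}{\sqrt{1-e^{-2t}}}\,\mathbb E\big[Z_i\,\bar H(e^{-t}z+\sqrt{1-e^{-2t}}Z)\big].$$
Bessel's inequality gives $\sum_i(\partial_iP_t\bar H)^2\preceq2e^{-2t}\Lambda^2I$ for $t\ge1$. Define $t_1\ge1$ by $e^{t_1}=C\Lambda\sqrt\ell/a$. For $t\ge t_1$, matrix concentration yields
$$\mathbb P(B_t\not\succeq ae^{-t}I)\le\mathbb P(\|P_t\bar H-\mathbb E\bar H\|>a)\le\frac{\xi^2}{2d}.$$

Take $u'(t)=ae^{-t}\mathbf 1_{t\ge t_1}$ and $\rho=u(\infty)=ae^{-t_1}$. An eigenvalue $(b+u)(u'-b)$ is positive only if $b<u'$, and it is then at most $2u'$. Hence (4) is at most $\xi u'(t)$. Since $X$ is centered, $F_t(Z)\to\rho Z$ in $L^2$ as $t\to\infty$. Integration gives $\mathbb E\phi(\rho Z)\le\mathbb E\phi(X)+\xi$.

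Finally, $\Lambda/\rho\le C\tau^4\ell^{5/2}\le C\ell^5$. ∎

**Proposition 3.** *Let $\varepsilon\in(0,1/2]$ and $\kappa=1-\varepsilon/10$. There is a finite set $\mathcal U$ of polynomials in $Z$, each of degree at most $C\ell^6/\varepsilon$ and with second moment at most $d$, such that $\log|\mathcal U|\le\exp(C\ell^7/\varepsilon)$ and the following holds. For every log-concave $X$ with*
$$|\mathbb EX|\le\xi,\qquad I/4\preceq\operatorname{Cov}X\preceq I, \tag{5}$$
*some $U_*\in\mathcal U$ satisfies $\kappa X\preceq_{9\xi}U_*\preceq_{9\xi}X$.*

*Proof.* Suppose first that $X=F(Z)$ is centered and regular. Set $s=(1-\kappa)\rho/\Lambda$ and $Y=P_sF(Z)$. Jensen's inequality gives $Y\preceq_0X$.

For $\phi\in\Phi$, apply Lemma 2(i), then convexity, then Lemma 2(ii):
$$\begin{aligned}
\mathbb E\phi(\kappa X)&\le\mathbb E\phi\big(\kappa Y+(1-\kappa)\kappa\rho Z\big)+3\xi\\
&\le\kappa\,\mathbb E\phi(Y)+(1-\kappa)\,\mathbb E\phi(\kappa\rho Z)+3\xi\\
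&\le\kappa\,\mathbb E\phi(Y)+(1-\kappa)\,\mathbb E\phi(\kappa X)+4\xi .
\end{aligned}$$
Rearranging gives $\kappa X\preceq_{5\xi}Y$.

The operator $P_s$ multiplies the Hermite component of degree $j$ by $e^{-sj}$, and $\mathbb E|F|^2\le d$. Truncating $Y$ at degree $k=\lceil\ell/s\rceil\le C\ell^6/\varepsilon$ therefore changes it by at most $\xi$ in $L^2$.

The polynomial maps of degree at most $k$ form a space of dimension at most $d(d+1)^k$. Let $\mathcal U$ be a $\xi$-net of the $L^2$ ball of radius $\sqrt d$ in this space, with
$$\log|\mathcal U|\le d(d+1)^k\log(3\sqrt d/\xi).$$
Some $U_*\in\mathcal U$ is within $2\xi$ of $Y$. This proves the claim with error $7\xi$.

For general $X$, centering costs $\xi$. Next convolve the density with a narrow Gaussian, multiply it by a wide Gaussian, and restore the mean and covariance by an affine map. The resulting laws are regular and converge in Wasserstein distance to the centered law. Choosing one close enough costs another $\xi$. ∎

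## E Proof of Theorem 1

Set $\xi=r\varepsilon\alpha/300$ and $\kappa=1-\varepsilon/10$. Note that $\log(d/\xi)\le C\log(d/\varepsilon\alpha)$.

**Whitening.** Use $Cd^3/(\xi^2\alpha)$ examples to compute the empirical mean $\hat b$ and covariance $\hat\Sigma$. Change coordinates by $x\mapsto(2\hat\Sigma)^{-1/2}(x-\hat b)$. Chebyshev's inequality and the fourth-moment bound for log-concave variables give (5) with probability at least $1-\alpha/2$. The conclusions of the theorem are affine invariant, so we work in the new coordinates.

**Selection.** For each ordered pair $U,U'\in\mathcal U$, fix a *witness* $\phi\in\Phi$ that maximizes $\mathbb E\phi(\kappa U)-\mathbb E\phi(U')$ to within $\xi$. Let $A(\phi)$ be the average of $\phi(\kappa X_i)$ over the remaining examples. Accept $U$ if, for every witness $\phi$,
$$\mathbb E\phi(\kappa U)-10\xi\le A(\phi)\le\mathbb E\phi(U)+10\xi .$$
Let $\hat U$ be the first accepted candidate, or $0$ if there is none. Return the law $\hat p$ of $\hat X=\kappa^2\hat U$.

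We have $|\phi(\kappa X)-\phi(0)|\le|X|$, and by log-concavity $|X|$ has subexponential norm at most $C\sqrt d$. By Bernstein's inequality, $Cd\,\xi^{-2}\log(4|\mathcal U|^2/\alpha)$ examples make every $A(\phi)$ accurate to within $\xi$, with probability at least $1-\alpha/2$. This is within the stated sample size.

On this event, the candidate $U_*$ of Proposition 3 is accepted. If $U$ and $U'$ are both accepted, their witness shows that $\kappa U\preceq_{21\xi}U'$. Applying this to $\hat U$ and $U_*$ in both orders gives
$$\kappa\hat U\preceq_{30\xi}X,\qquad\kappa^2X\preceq_{30\xi}\hat U . \tag{6}$$

**Feasibility.** Let $b=\mathbb EX$. Since $\mathbb E\operatorname{dist}(X-b,K)\le\xi\le r$, Lemma 1(ii) applies to $K$. Thus $\hat X\in K$ whenever $\operatorname{dist}(\kappa\hat U,K)\le\varepsilon r/10$.

The function $\operatorname{dist}(\cdot,K)$ belongs to $\Phi$, so (6) gives $\mathbb E\operatorname{dist}(\kappa\hat U,K)\le30\xi$. By Markov's inequality, $\mathbb P(\hat X\notin K)\le\alpha$.

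**Coverage.** Suppose $\hat p(L)\ge1-\alpha$, and put $W=\kappa^4(X-b)$. Lemma 1(i) and (6) give
$$\mathbb E\operatorname{dist}(W,L)\le3\sqrt{d\alpha}+31\xi\le4\sqrt{d\alpha}.$$
We may assume this is at most $r$, since otherwise the claim is vacuous. As $\operatorname{Cov}W\succeq I/16$, Lemma 1(ii) applies to $L$.

Now $S_\varepsilon X=\theta W+b$, where $\theta=(1-\varepsilon)/\kappa^4\le1-\varepsilon/2$ and $|b|\le\varepsilon r/4$. So $S_\varepsilon X\in L$ whenever $\operatorname{dist}(W,L)\le\varepsilon r/4$. This fails with probability at most $16\sqrt{d\alpha}/(\varepsilon r)$. ∎

## F Proof of Theorem 4

Let $B$ be the unit ball, and normalize volume so that $\operatorname{vol}B=1$. We write $o(1)$ for quantities that tend to zero as $\varepsilon\to0$ and $\varepsilon d\to\infty$. A *cell* is a cube of side $\sqrt{\varepsilon/d}$ centered at a point of $\mathcal G$. Cells have diameter $\sqrt\varepsilon$, so those meeting $B$ have total volume at most $(1+\sqrt\varepsilon)^d$.

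**Step 1: the benchmark is zero.** Fix a constant $v_0>0$, and let $K\subset B$ be a convex body of volume at least $v_0$. Let $X$ be uniform on $K$, let $Q$ be its cell with center $g$, and put $Y=\mathbb E[X\mid Q]$. Then
$$\mathbb E(1-|Y|^2)=\mathbb E(1-|X|^2)+\mathbb E|X-Y|^2\le\frac2{v_0d}+\varepsilon\le2\varepsilon .$$
Hence $|Y|\ge1-8\varepsilon$ with probability at least $3/4$.

Let $f_Q$ be the fraction of $Q$ that lies in $K$. The uniform law on a cell is subgaussian with variance proxy $\varepsilon/(4d)$. The variational formula for relative entropy then gives $|Y-g|^2\le\frac\varepsilon{2d}\log(1/f_Q)$. Since $\mathbb E[1/f_Q]\le(1+\sqrt\varepsilon)^d/v_0$, Jensen's inequality gives $\mathbb E|Y-g|^2=o(1)\,\varepsilon$. Hence $|Y-g|\le\sqrt\varepsilon/20$ with probability at least $3/4$.

Both events depend only on $Q$. Conditioned on them, $Y$ has a law in $\mathcal R_2$. By Proposition 2, the conditional law of $S_\varepsilon Y$ is $(d^{-3},C/(\varepsilon d))$-safe, and so it is $(d^{-3},1/10)$-safe. Each contraction moves a point of $B$ by at most $2\varepsilon$, so $S_\varepsilon S_\varepsilon Y\in T$. The benchmark is therefore zero.

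**Step 2: examples are far from $T$.** Let $X_1,\dots,X_n$ be independent and uniform on $B$, with $n\le e^{d/100}$. The spherical cap bound gives $\mathbb P(X_1\cdot X_2>1/2)\le e^{-d/8}$.

A uniform point of a cell has mean squared distance $\varepsilon/12$ from its center. Hoeffding's inequality gives
$$\mathbb P\big(\operatorname{dist}(X_1,\mathcal G)\le\sqrt\varepsilon/5\big)\le(1+\sqrt\varepsilon)^de^{-d/20}\le e^{-d/40}.$$
So, with probability $1-o(1)$,
$$X_i\cdot X_j\le1/2\ \ \text{for all }i\ne j,\qquad\operatorname{dist}(X_i,T)\ge\sqrt\varepsilon/10\ \ \text{for all }i. \tag{7}$$

On this event the convex hull misses $T$, as claimed in Section 5. Indeed, if a convex combination $x=\sum_ia_iX_i$ has $|x|\ge1-12\varepsilon$, then $1-24\varepsilon\le|x|^2\le\frac12+\frac12\max_ia_i$. So $x$ lies within $96\varepsilon<\sqrt\varepsilon/10$ of some $X_i$.

**Step 3: many halfspaces remove a target point and no example.** Put $w=\varepsilon^{-1/2}$, $\Psi=\mathbb P(Z_1>w)$ and $n=\lfloor e^{w^2/100}\rfloor$. Let $\theta$ be standard Gaussian. We claim that there is an absolute $c_1>0$ such that, under (7), every $x\in T\cap B$ satisfies
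$$\mathbb P_\theta\big(\theta\cdot x>w,\ \max_i\theta\cdot X_i\le w\big)\ge c_1\Psi . \tag{8}$$

Since $1-12\varepsilon\le|x|\le1$, the event $E=\{w<\theta\cdot x\le w+1/w\}$ has probability at least $c\Psi$.

At most one index has $x\cdot X_i>0.9$, because two such indices would give $|X_i+X_j|>1.8>\sqrt3$. If there is one, write $X_i=\mu x+v$ with $v\perp x$, so that $0<\mu\le1+13\varepsilon$. The event $E'=\{\theta\cdot v\le-300|v|\}$ is independent of $E$, and its probability is at least an absolute constant. On $E\cap E'$ we have $\theta\cdot X_i\le w$:

- If $|v|\ge\sqrt\varepsilon/20$, this follows from $\mu(w+1/w)\le w+15\sqrt\varepsilon$.
- Otherwise (7) forces $\mu\le1-\sqrt\varepsilon/20$, and then $\mu(w+1/w)\le w$.

For every other index, $|x+X_j|^2\le3.8$. Therefore
$$\mathbb P_\theta(\theta\cdot x>w,\ \theta\cdot X_j>w)\le e^{-10w^2/19}.$$
The sum of these probabilities over $j\le n$ is $o(1)\Psi$. This proves (8).

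**Step 4: a random feasible set.** Fix $\lambda=(\log20)/c_1$. Let $\Theta$ be a Poisson process whose intensity is $\lambda/\Psi$ times the standard Gaussian measure, and set
$$K=\{x\in B:\ \theta\cdot x\le w\text{ for all }\theta\in\Theta\}.$$
Each point of $B$ lies in $K$ with probability at least $e^{-\lambda}$. For two points, the covariance of their membership indicators is at most the intensity of the cuts that remove both. If their inner product is at most $1/2$, a Gaussian cut removes both with probability at most $e^{-2w^2/3}$. Thus
$$\operatorname{Var}(\operatorname{vol}K)\le\frac\lambda\Psi\big(e^{-2w^2/3}+e^{-d/8}\Psi\big)=o(1).$$
So $\operatorname{vol}K\ge v_0:=e^{-\lambda}/2$ with probability $1-o(1)$.

Consider a procedure using $N\le e^{w^2/200}$ examples. Draw $X_1,\dots,X_n$ independently of $\Theta$, and give the procedure the first $N$ that fall in $K$. If there are fewer than $N$, set its output to $0$. With probability $1-o(1)$ we have $\operatorname{vol}K\ge v_0$ and there are enough points. Given this event and $K$, the input is an independent uniform sample from $K$.

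Condition on all the $X_i$, on the cuts that remove at least one of them, and on the procedure's own randomness. This determines the output $x$. The other cuts still form a Poisson process on $\{\theta:\max_i\theta\cdot X_i\le w\}$. Under (7), inequality (8) shows that $x\in K\cap T$ with conditional probability at most $e^{-c_1\lambda}=1/20$.

The overall success probability is therefore at most $1/20+o(1)$. Hence some $K$ with $\operatorname{vol}K\ge v_0$ has success probability at most $1/10$. By Step 1, its benchmark value is zero. ∎
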